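\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\title{The exact cost of dimension in multiple changepoint estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A popular way to locate changes in the mean of a $p$-variate series is to project the data and apply a univariate method. For Gaussian series with any number of changes, we find the best direction and the accuracy it delivers, signal by signal and with exact constants. Let $\theta^{(i)}$ be the $i$th jump and $G$ the scatter matrix of the mean vectors over time. At unit noise level, locating the $i$th change is asymptotically as hard as locating a univariate change of size $\kappa_i$, where $\kappa_i^2=\theta^{(i)\top}G(G+pI_p)^{-1}\theta^{(i)}$. One polynomial-time procedure, given only the noise level, attains this accuracy at every changepoint. No procedure does better, even if it is told the segment means up to a rotation. We obtain the limit laws of the estimated locations and the sharp threshold for recovering all of them exactly. The dimension is unrestricted, the jumps may be related in any way, and their directions need not be consistently estimable. Our condition on signal strength cannot be weakened by more than a logarithmic factor.
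\end{abstract}

\section{Introduction}

Long multivariate records, such as copy number profiles from a cohort of patients or the traffic through a network, are seldom homogeneous. Their mean may shift many times, and a shift may be invisible in each coordinate taken alone. \citet{WS2018} proposed to reduce this problem to one dimension: estimate the direction of a jump, project onto it, and pass the result to a univariate method. Their theory covers signals whose directions can be estimated accurately. When there are several changes, it relies on windows that contain only one, because the leading singular vector of a longer window mixes different jumps.

This leaves two basic questions. Which direction is best when there are many changes and their directions cannot be estimated accurately? And is anything lost by projecting at all? We answer both, taking as benchmark all procedures that have no prior information about the orientation of the signal. The answer is the \emph{effective jump size} $\kappa_i$, defined by
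\begin{equation}\label{Eq:kappa}
\kappa_i^2:=\theta^{(i)\top}G(G+pI_p)^{-1}\theta^{(i)},\qquad G:=\sum_{t=1}^n(\mu_t-\bar\mu)(\mu_t-\bar\mu)^\top .
\end{equation}
Here $\mu_1,\ldots,\mu_n$ are the mean vectors, $\bar\mu$ is their average and $\theta^{(i)}$ is the $i$th jump. A component of the jump counts in full if the whole signal has energy much greater than $p$ in that direction, and is discounted otherwise.

We construct a projection under which the $i$th jump has size $(1+o(1))\kappa_i$. The resulting estimator has the limit law of the univariate maximum likelihood estimator with known means and jump $\kappa_i$. Conversely, every estimator in the $p$-dimensional problem can be imitated in that univariate problem (Theorem~\ref{Thm:Local}). Projection therefore loses nothing asymptotically, even when the best available direction is almost orthogonal to the jump. Whether all changepoints can be recovered exactly is decided by $\sum_ie^{-\kappa_i^2/8}$ (Theorem~\ref{Thm:Exact}). Isolating each change before locating it can be very costly: in Section~\ref{Sec:Examples}, three signals with the same dimension, jump sizes and spacings have optimal errors of order $n^{1/4}$, $n^{1/8}$ and $1$, whereas isolation gives $n^{1/4}$ for all three.

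The univariate limit laws go back to \citet{Hinkley1970} and \citet{Yao1987}, and optimal univariate rates are given by \citet{Verzelen2023}. In high dimensions, minimax detection rates were found by \citet{LGS2021} for one change and by \citet{Pilliat2023} for several; see also \citet{Moen2024} and \citet{Maeng2026}. These guarantees are expressed through the size, sparsity and spacing of each jump, and Pilliat et al.\ leave the localisation rate open. For signals strong enough that the dimension has no effect, limit laws appear in \citet{Bai2010}, \citet{Kaul2025} and \citet{LiuLiu2026}. The effect of dimension on locating a \emph{single} change is studied by \citet{Korostelev2008} and \citet{WangShao2023}. \citet{Reale2026} obtain sharp error exponents for a single sparse change, and also quantify the loss of rotation-invariant rules in that setting. When $G$ has rank one, \eqref{Eq:kappa} is the signal-to-noise ratio that \citet{Ndaoud2022} identified for two-component Gaussian mixtures. We know of no earlier sharp result for several changes in the regime where the dimension matters.

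Our direction is an $\ell_1$-penalised version of the matrix shrinkage estimator of \citet{EfronMorris1972}, and we analyse the penalty as in \citet{BRT2009}. It exploits sparsity in time. We do not exploit sparsity in the coordinates, and methods that do so can beat~\eqref{Eq:kappa} on sufficiently sparse signals.

Section~\ref{Sec:Problem} sets up the problem. Section~\ref{Sec:Direction} constructs the direction, and Section~\ref{Sec:Multiple} gives the estimator and the main theorems. Section~\ref{Sec:Examples} contains examples and shows that our signal condition is needed. The main proofs are in Section~\ref{Sec:Proofs} and auxiliary results in Section~\ref{Sec:Aux}.

Throughout, $L:=\log n$, and $C$ denotes a universal constant whose value may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm, $(s,t]$ for $\{s+1,\ldots,t\}$, $e_i$ for the $i$th standard basis vector, $\Pi_M$ for the orthogonal projection onto the column space of $M$, and $\preceq$ for the positive semidefinite order. Kullback--Leibler divergence and total variation distance are denoted by $\KL$ and $d_{\mathrm{TV}}$. A \emph{contrast} is a vector in $\R^n$ whose entries sum to zero.

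\section{Problem description}\label{Sec:Problem}

We observe $X=(X_1,\ldots,X_n)=\bmu+W\in\R^{p\times n}$, where $W$ has independent $N(0,1)$ entries. A known noise covariance reduces to this case by whitening. The mean $\bmu=(\mu_1,\ldots,\mu_n)$ is deterministic, with changepoints $0=z_0<z_1<\cdots<z_\nu<z_{\nu+1}=n$, so that $\mu_t=\mu^{(i)}$ on the segment $(z_i,z_{i+1}]$. For $1\le i\le\nu$, put
\[
\theta^{(i)}:=\mu^{(i)}-\mu^{(i-1)}\neq0,\qquad \vartheta_i:=\|\theta^{(i)}\|,\qquad \Delta_i:=\min(z_i-z_{i-1},z_{i+1}-z_i).
\]

For $M\succeq0$, let $\kappa^2(\theta,M):=\theta^\top M(M+pI_p)^{-1}\theta$, so that $\kappa_i=\kappa(\theta^{(i)},G)$. Since $M(M+pI_p)^{-1}=I_p-p(M+pI_p)^{-1}$, this quantity is increasing in $M$. It follows that for $\epsilon\in[0,1]$,
\begin{equation}\label{Eq:Stable}
(1-\epsilon)G\preceq M\preceq(1+\epsilon)G\quad\Longrightarrow\quad|\kappa^2(\theta^{(i)},M)-\kappa_i^2|\le\epsilon\kappa_i^2 .
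\end{equation}
For a set $J$ of times, define the scatter matrix $G_J$ by $x^\top G_Jx=\min_{a\in\R}\sum_{t\in J}(x^\top\mu_t-a)^2$. Then $G_J\preceq G$. If $J$ contains at least a fraction $1-\epsilon$ of every segment, then also $G_J\succeq(1-\epsilon)G$. Taking $J=(z_i-\Delta_i,z_i+\Delta_i]$, for which $G_J=\Delta_i\theta^{(i)}\theta^{(i)\top}/2$, gives
\begin{equation}\label{Eq:Isolated}
\vartheta_i^2-\frac{2p}{\Delta_i}\le\frac{\vartheta_i^4}{\vartheta_i^2+2p/\Delta_i}\le\kappa_i^2\le\vartheta_i^2 .
\end{equation}

In asymptotic statements $n\to\infty$, and everything else may depend on $n$. Our only assumption on the signal is that
\begin{equation}\label{Eq:Cond}
\eta:=\max_{1\le i\le\nu}\max\biggl\{\frac{L}{\Delta_i},\ \frac{\min(\nu,p)L^3}{\Delta_i\kappa_i^2}\biggr\}\to0 .
\end{equation}
For bounded $\nu$, the second term vanishes whenever $\Delta_i\vartheta_i^2\gg\sqrt{pL^3}+L^3$, by~\eqref{Eq:Isolated}. This is within a logarithmic factor of the dense detection boundary of \citet{Pilliat2023}. Proposition~\ref{Prop:Necessary} shows that the factor $\min(\nu,p)$ cannot be removed.

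Our lower bounds concern the following experiment, built from the given signal. For $u\in\mathbb{Z}^\nu$, let $\bmu^u$ have segment means $\mu^{(0)}-\bar\mu,\ldots,\mu^{(\nu)}-\bar\mu$ and changepoints $z_i+u_i$. Let $P_u$ be the law of
\[
X=O\bmu^u+W,
\]
where $O$ is a uniformly distributed $p\times p$ orthogonal matrix, independent of $W$. A competing estimator may depend on $\bmu$, so only $O$ and $u$ are hidden from it. A lower bound under $P_u$ is also a lower bound for the worst fixed rotation. An estimator that is invariant under rigid motions of $\R^p$, as ours is, has the same law under $P_u$ as under the fixed signal $\bmu^u$.

\section{A data-driven projection direction}\label{Sec:Direction}

Suppose that we observe $Y=A+Z\in\R^{p\times N}$, where $A$ is deterministic and $Z$ has independent $N(0,1)$ entries. We seek a direction close to $\theta:=Ac$, for a given unit vector $c\in\R^N$. Among linear combinations $Y\beta$ of the columns, the risk $\E\|\theta-Y\beta\|^2$ is smallest at
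\[
\beta_*:=(A^\top A+pI_N)^{-1}A^\top Ac,\qquad\text{and}\qquad\E\|Y\beta_*\|^2=\|A\beta_*\|^2+p\|\beta_*\|^2=\kappa^2(\theta,AA^\top).
\]
An unbiased estimate of this risk is $\|Yc-Y\beta\|^2+2pc^\top\beta-p$. For $N\le p$ it is minimised by $\{I_N-p(Y^\top Y)^{-1}\}c$, which is essentially the Efron--Morris rule. In our application $N$ is nearly $n$, but few columns of $A$ are non-zero. We therefore put $\lambda:=32(\sqrt{pL}+L)$ and solve the convex problem
\begin{equation}\label{Eq:Convex}
\hat\beta\in\argmin_{\|\beta\|\le1}\bigl\{\|Yc-Y\beta\|^2+2pc^\top\beta+2\lambda\|\beta\|_1\bigr\},\qquad\hat v:=\frac{Y\hat\beta}{\|Y\hat\beta\|},
\end{equation}
with $0/0:=0$. By strict convexity of the squared norm, $Y\hat\beta$ is unique.

\begin{prop}\label{Prop:Direction}
Let $n\ge\max(N,3)$, and let $c$ have at most $s$ non-zero entries. Suppose that $A$ has at most $s$ non-zero columns or that $p\le s$. Write $D:=\sqrt{sL}$ and $\kappa:=\kappa(\theta,AA^\top)$. There are universal constants $C,C'$ such that if $\kappa\ge C'D$, then with probability at least $1-Cn^{-3}$,
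\[
|\hat v^\top\theta-\kappa|+\|\kappa\hat v-Y\beta_*\|\le CD .
\]
\end{prop}

The bound involves neither $p$ nor the size of $A$. To apply it, we need a basis in which piecewise constant sequences are sparse. Given an ordered set $J$ of times, split it into two consecutive parts whose sizes differ by at most one, and continue recursively. Each split defines a unit contrast that is constant on either part and zero elsewhere. These $|J|-1$ \emph{Haar contrasts} form an orthonormal basis of the contrasts supported on $J$. A sequence with $k$ changes along $J$ has non-zero inner product with at most $k\lceil\log_2n\rceil$ of them.

\begin{algo}[Direction for a window]\label{Algo:Direction}
The input is $X$ and an \emph{admissible pair} $(t,b)$, meaning that $b\in\{1,2,4,\ldots\}$ and $t$ is an integer with $2b\le t\le n-2b$.
\begin{enumerate}
\item Let $J:=(0,n]\setminus(t-b,t+b]$, and let the columns of $H$ be its Haar contrasts.
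\item Set $Y:=XH$ and $c:=(2b)^{-1/2}H^\top(\mathbf{1}_{(t+b,t+2b]}-\mathbf{1}_{(t-2b,t-b]})$.
\item Output the vector $\hat v$ in~\eqref{Eq:Convex}, denoted by $\hat v_{t,b}$.
\end{enumerate}
\end{algo}

Here $A=\bmu H$ and $AA^\top=G_J$. The direction uses all of the data outside the window $(t-b,t+b]$, and is independent of the data inside it.

\section{Estimating multiple changepoints}\label{Sec:Multiple}

We first find the changes by giving priority to short significant intervals, as in \citet{Baranowski2019} and \citet{Pilliat2023}. We then refine each location in a projected series.

\begin{algo}[Changepoint estimation]\label{Algo:Main}
The input is $X$.
\begin{enumerate}
\item For each admissible pair $(t,b)$, call the interval $\{z:|z-t|<b\}$ \emph{significant} if
\[
\frac{1}{\sqrt{2b}}\,\hat v_{t,b}^\top\biggl(\sum_{j\in(t,t+b]}X_j-\sum_{j\in(t-b,t]}X_j\biggr)>3\sqrt L .
\]
\item Go through the significant intervals in order of increasing length, keeping each one that is disjoint from those already kept. Let $\tilde z_1<\cdots<\tilde z_{\hat\nu}$ be the centres of the kept intervals, and define $\tilde\Delta_i$ from them as $\Delta_i$ is defined from $z_1,\ldots,z_\nu$.
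\item For each $i$, let $b$ be the largest power of two not exceeding $\tilde\Delta_i/L$, and let $t$ be the multiple of $b/4$ nearest to $\tilde z_i$. If $b<4$ or $(t,b)$ is not admissible, output $\hat z_i:=\tilde z_i$. Otherwise put $y_j:=\hat v_{t,b}^\top X_j$, let $\bar y$ be the average of $y_j$ over $(t-b,t-b/2]\cup(t+b/2,t+b]$, and output
\[
\hat z_i\in\argmin_{|z-t|\le b/2}\ \sum_{j\in(t-b/2,z]}(y_j-\bar y).
\]
\end{enumerate}
\end{algo}

The algorithm solves $O(n\log n)$ convex problems, each in fewer than $n$ variables. It needs no information about the signal. We have not tried to optimise its numerical constants. Our first theorem is a finite-sample bound.

\begin{thm}\label{Thm:Upper}
There is a universal constant $C_0$ such that the following holds whenever $\epsilon:=C_0(\eta^{1/2}+1/L)\le1/2$. There is an event $\Omega$ of probability at least $1-C_0n^{-2}$ on which $\hat\nu=\nu$, and for all $1\le i\le\nu$ and $h\ge1$,
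\[
\Prob\bigl(\Omega\cap\{|\hat z_i-z_i|\ge h\}\bigr)\le12\exp\{-(1-\epsilon)h\kappa_i^2/8\}.
\]
\end{thm}

The next theorem shows that $\kappa_i$ describes the difficulty of the $i$th changepoint exactly. Let $B$ be a two-sided standard Brownian motion. Put $\mathcal{T}_0:=\R$, and $\mathcal{T}_\kappa:=\kappa^2\mathbb{Z}$ for $\kappa>0$.

\begin{thm}\label{Thm:Local}
Assume~\eqref{Eq:Cond}, and let $i=i_n$ satisfy $\kappa_i\to\kappa\in[0,\infty)$.
\begin{enumerate}
\item[(a)] The output of Algorithm~\ref{Algo:Main} satisfies
\[
\kappa_i^2(\hat z_i-z_i)\stackrel{d}{\to}\argmax_{x\in\mathcal{T}_\kappa}\{B(x)-|x|/2\}.
\]
\item[(b)] Fix $K>0$ and put $g:=\lceil K/\kappa_i^2\rceil$. For each integer $|h|\le g$, let $R_h$ be the law of independent univariate observations $y_t\sim N(\kappa_i\mathbf{1}_{\{t>h\}},1)$, $t\in(-g,g]$. For every sequence of estimators $\check z=\check z(X)$, there are randomised estimators $\check h=\check h(y)$ such that
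\[
\max_{|h|\le g}d_{\mathrm{TV}}\bigl(\text{law of $\check z-z_i$ under $P_{he_i}$},\ \text{law of $\check h$ under $R_h$}\bigr)\to0 .
\]
\end{enumerate}
\end{thm}

The limit in~(a) is that of the univariate maximum likelihood estimator with known means and jump $\kappa_i$. By~(b), every local lower bound for that univariate problem under a bounded loss transfers to the $p$-dimensional problem with the same constant. Thus $\kappa_i^2/\vartheta_i^2$ is the best possible efficiency relative to an oracle that knows the direction of the jump.

Our last theorem concerns all of the changepoints at once.

\begin{thm}\label{Thm:Exact}
Assume~\eqref{Eq:Cond}, and fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\sum_{i=1}^\nu e^{-(1-\epsilon)\kappa_i^2/8}\to0$, then Algorithm~\ref{Algo:Main} returns exactly the true set of changepoints with probability tending to one. This holds under $\bmu$, and uniformly under $P_u$ for $u\in\{0,1\}^\nu$.
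\item[(b)] If $\sum_{i=1}^\nu e^{-(1+\epsilon)\kappa_i^2/8}\to\infty$, then $2^{-\nu}\sum_{u\in\{0,1\}^\nu}P_u(\check u=u)\to0$ for every sequence of estimators $\check u=\check u(X)$.
\end{enumerate}
\end{thm}

For instance, if $\nu\to\infty$ and the effective jump sizes have a common value $\kappa$, the threshold is $\kappa^2=8\log\nu$.

\section{Examples and the limits of adaptation}\label{Sec:Examples}

Let all segments have length $\Delta$ and all jumps have norm $\vartheta$, and put $\rho:=p/(\Delta\vartheta^2)$.

\emph{Equidistant means.} If $\mu^{(i)}=\vartheta e_{i+1}/\sqrt2$, then $G$ is $\Delta\vartheta^2/2$ times the projection onto the span of the jumps. Hence $\kappa_i^2=\vartheta^2/(1+2\rho)$, the smallest value permitted by~\eqref{Eq:Isolated}.

\emph{Orthogonal jumps.} This case includes changes in disjoint sets of coordinates. Let $\Theta:=(\theta^{(1)},\ldots,\theta^{(\nu)})$, and let $T$ be the $\nu\times\nu$ tridiagonal matrix with $2$ on the diagonal and $-1$ beside it. Then $G=\Delta\Theta T^{-1}\Theta^\top$, so $\kappa_i^2=\vartheta^2\{(I_\nu+\rho T)^{-1}\}_{ii}$. When $\min(i,\nu+1-i)\gg1+\sqrt\rho$, this is asymptotic to $\vartheta^2/\sqrt{1+4\rho}$. Looking past the neighbouring changes therefore helps, although they are orthogonal to the jump of interest.

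\emph{Two alternating states.} If $\theta^{(i)}=(-1)^i\theta$ and $\nu$ is odd, then $G=n\theta\theta^\top/4$ and $\kappa_i^2=\vartheta^2/\{1+4\rho/(\nu+1)\}$.

Take $p=n$, $\vartheta=1$ and $\nu$ of order $n^{1/4}$. Then~\eqref{Eq:Cond} holds in all three cases, and the optimal error $\kappa_i^{-2}$ at a central changepoint has order $n^{1/4}$, $n^{1/8}$ and $1$ respectively. Theorem~\ref{Thm:Local}(b), applied to the two adjacent segments alone, limits an invariant estimator that sees only those segments to order $n^{1/4}$ in each case.

Jumps of unequal size give a further effect. If all jumps are parallel and one of them has $\Delta_l\vartheta_l^2\gg p$, then $\kappa_i/\vartheta_i\to1$ for every $i$. Subject to~\eqref{Eq:Cond}, the others are then found with oracle accuracy, even if $\Delta_i\vartheta_i^2$ is far below $\sqrt p$.

Finally, no procedure can attain~\eqref{Eq:kappa} for all signals once $\Delta_i\kappa_i^2$ is only of order $\min(\nu,p)$.

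\begin{prop}\label{Prop:Necessary}
Fix $a>0$ and let $\nu\to\infty$, with $p=\nu-1$, $\Delta=\lceil a\nu\rceil$ and $n=(\nu+1)\Delta$. Let $\bmu$ have a single jump, of norm one, at $\nu\Delta$. Let $\bmu'$ have jumps $\nu e_l$ at $l\Delta$ for $1\le l\le p$. Uniformly over orthogonal $O$ and bounded $h$, the signal $\bmu'+O\bmu^h$ satisfies
\[
\kappa_\nu\to1\qquad\text{and}\qquad\min_i\Delta_i\kappa_i^2/\min(\nu,p)\to a .
\]
Nevertheless, when $O$ is uniformly distributed, every estimator of its last changepoint can be imitated, in the sense of Theorem~\ref{Thm:Local}(b), in a univariate model whose squared jump tends to $a/(1+a)<1$.
\end{prop}

\section{Proofs of main results}\label{Sec:Proofs}

We use Gaussian concentration for Lipschitz functions, together with two published inequalities. First, $|\chi_p^2-p|\le2\sqrt{px}+2x$ with probability at least $1-2e^{-x}$ \citep{LM2000}. Second, let $Z$ be a $d\times N$ standard Gaussian matrix, let $\mathcal{S}$ be a symmetric subset of the Euclidean unit ball, and let $x\ge1$. Then with probability at least $1-2e^{-x}$,
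\begin{equation}\label{Eq:Deviation}
\sup_{\delta\in\mathcal{S}}\bigl|\|Z\delta\|-\sqrt d\,\|\delta\|\bigr|\le C\{w(\mathcal{S})+\sqrt x\},
\end{equation}
where $w(\mathcal{S})$ is the Gaussian width \citep{Liaw2017}. The width is at most $\sqrt N$ for the $\ell_2$ unit ball and at most $\sqrt{2\log(2N)}$ for the $\ell_1$ unit ball.

We also record some facts about the setting of Section~\ref{Sec:Direction}, with $\kappa=\kappa(\theta,AA^\top)$. Put $a:=A(c-\beta_*)=pA(A^\top A+pI_N)^{-1}c$. The singular value decomposition of $A$ shows that
\begin{equation}\label{Eq:Algebra}
\|\beta_*\|\le1,\qquad\|a\|\le\sqrt p/2,\qquad A^\top a=p\beta_*,\qquad\kappa\le\|\theta\|\le\kappa+\sqrt p .
\end{equation}
The residual $r:=\theta-Y\beta_*=a-Z\beta_*$ therefore satisfies
\begin{equation}\label{Eq:Residual}
Y^\top r=Z^\top a-A^\top Z\beta_*-(Z^\top Z-pI_N)\beta_* .
\end{equation}
Moreover, $\|Y\beta_*\|$ is a $1$-Lipschitz function of $Z$ with second moment $\kappa^2$, so
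\begin{equation}\label{Eq:Norm}
\Prob\bigl(\bigl|\|Y\beta_*\|-\kappa\bigr|>1+\sqrt{2x}\bigr)\le2e^{-x}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{Prop:Direction}]
Each random bound below holds with probability at least $1-Cn^{-3}$. Let $C_1\ge2$ be a large universal constant.

Suppose first that $p\le C_1D^2$, which includes the case $p\le s$. Comparing the objective in~\eqref{Eq:Convex} at $\hat\beta$ and at $c$ gives $\|Yc-Y\hat\beta\|^2\le4p+2\lambda\sqrt s\le CD^2$. Also $\|Yc-\theta\|=\|Zc\|\le CD$ and $\|r\|\le CD$. Thus $Y\hat\beta$ and $Y\beta_*$ are both within $CD$ of $\theta$, whose norm is within $CD$ of $\kappa$ by~\eqref{Eq:Algebra}. The result follows for $C'$ large enough.

Now suppose that $p>C_1D^2$. Then $A$ has at most $s$ non-zero columns, $\mathrm{rank}(A)\le s\le p/2$, and $32\sqrt{pL}\le\lambda\le64\sqrt{pL}$. Put
\[
\xi:=Y^\top Zc-pc=A^\top Zc+(Z^\top Z-pI_N)c .
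\]
For a fixed $\beta$ with $\|\beta\|\le1$, polarisation writes each entry of $(Z^\top Z-pI_N)\beta$ as a combination of two centred $\chi_p^2$ variables whose coefficients have absolute sum at most one. Taking $x=4L$ in the $\chi^2$ inequality gives $\|(Z^\top Z-pI_N)\beta\|_\infty\le4\sqrt{pL}+8L$ for $\beta\in\{c,\beta_*\}$. Further, $\|Z^\top a\|_\infty\le\sqrt{2pL}$ and $\|\Pi_AZc\|+\|\Pi_AZ\beta_*\|\le CD$. By~\eqref{Eq:Residual}, for all $\delta\in\R^N$,
\begin{equation}\label{Eq:Noise}
|\delta^\top Y^\top r|+|\delta^\top\xi|\le\frac\lambda2\|\delta\|_1+CD\|A\delta\| .
\end{equation}
Next, $\|Y\delta\|\ge\|(I_p-\Pi_A)Z\delta\|$ and $\|A\delta\|\le\|Y\delta\|+\|Z\delta\|$. Apply~\eqref{Eq:Deviation} on the $\ell_1$ unit ball to $Z$ and to $(I_p-\Pi_A)Z$, viewing the latter as a standard Gaussian matrix with at least $p/2$ rows. By homogeneity, for all $\delta\in\R^N$,
\begin{equation}\label{Eq:RE}
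\sqrt p\,\|\delta\|+\|A\delta\|\le C\|Y\delta\|+C\sqrt L\,\|\delta\|_1 .
\end{equation}

Take $\delta:=\hat\beta-\beta_*$. Since $Yc-Y\beta_*=r+Zc$, comparing the objective at $\hat\beta$ and at $\beta_*$ gives
\[
\|Y\delta\|^2\le2\delta^\top(Y^\top r+\xi)+2\lambda(\|\beta_*\|_1-\|\hat\beta\|_1).
\]
The vector $\beta_*=A^\top a/p$ has at most $s$ non-zero entries, so $\|\beta_*\|_1-\|\hat\beta\|_1\le2\sqrt s\|\delta\|-\|\delta\|_1$. By~\eqref{Eq:Noise} and~\eqref{Eq:RE},
\[
\|Y\delta\|^2+\lambda\|\delta\|_1\le CD\bigl(\sqrt p\,\|\delta\|+\|A\delta\|\bigr)\le CD\|Y\delta\|+CD\sqrt L\,\|\delta\|_1 .
\]
The constants here do not depend on $C_1$, so we may choose $C_1$ to make the last term at most $\lambda\|\delta\|_1/2$. Then $\|Y\delta\|\le CD$ and $\lambda\|\delta\|_1\le CD^2$, and~\eqref{Eq:RE} gives $\|A\delta\|\le CD$. Together with~\eqref{Eq:Norm}, this yields $|\|Y\hat\beta\|-\kappa|\le CD$ and $\|\kappa\hat v-Y\beta_*\|\le CD$. In particular, $|\hat v^\top Y\beta_*-\kappa|\le CD$.

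It remains to bound $\hat v^\top r$. We have $\|A\beta_*\|\le\kappa$ and $\lambda\|\beta_*\|_1\le64D\sqrt p\|\beta_*\|\le64D\kappa$. Applying~\eqref{Eq:Noise} to $\hat\beta=\beta_*+\delta$ gives $|\hat\beta^\top Y^\top r|\le CD(\kappa+D)$. For $C'$ large enough, $\|Y\hat\beta\|\ge\kappa/2$, and hence $|\hat v^\top r|\le CD$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Upper}]
By taking $C_0$ large, we may assume that $\eta$ and $1/L$ are small. For each $i$, the \emph{test pair} has $t=z_i$, with $b$ the largest power of two not exceeding $\Delta_i/(32L)$. The \emph{candidate pairs} are those for which $b$ is a power of two and
\[
\frac{3\Delta_i}{8L}\le b\le\frac{5\Delta_i}{4L},\qquad t\in(b/4)\mathbb{Z},\qquad|t-z_i|\le b/4 .
\]
There are at most six candidate pairs. Each test or candidate pair is deterministic, has $b\ge4$, and satisfies $(t-2b,t+2b]\subseteq(z_{i-1},z_{i+1}]$. For such a pair, Algorithm~\ref{Algo:Direction} has $Ac=\sqrt{b/2}\,\theta^{(i)}$ and $(1-3/L)G\preceq G_J\preceq G$. Apply Proposition~\ref{Prop:Direction} with $s=3\min(\nu,p)\lceil\log_2n\rceil$, noting that $D/\sqrt b\le C\eta^{1/2}\kappa_i$. By~\eqref{Eq:Stable}, with probability at least $1-Cn^{-3}$,
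\begin{equation}\label{Eq:Projected}
|\hat v_{t,b}^\top\theta^{(i)}-\kappa_i|\le C(\eta^{1/2}+1/L)\kappa_i\le\epsilon\kappa_i/4 .
\end{equation}

Given $\hat v_{t,b}\neq0$, the statistic in Step~1 is normal with variance one. Its mean is zero if the interval contains no changepoint. For a test pair, on~\eqref{Eq:Projected}, its mean is at least $\{\Delta_i\kappa_i^2/(512L)\}^{1/2}\ge6\sqrt L$. Similarly, for a candidate pair, $\bar y-\hat v_{t,b}^\top(\mu^{(i-1)}+\mu^{(i)})/2$ is conditionally $N(0,1/b)$. Let $\Omega$ be the event on which:
\begin{itemize}
\item \eqref{Eq:Projected} holds for all test and candidate pairs;
\item every significant interval contains a changepoint, and every test pair gives a significant interval;
\item $|\bar y-\hat v_{t,b}^\top(\mu^{(i-1)}+\mu^{(i)})/2|\le3\sqrt{L/b}$ for all candidate pairs.
\end{itemize}
There are at most $n^2$ admissible pairs, so $\Prob(\Omega^{\mathrm c})\le C\nu n^{-3}+Cn^2n^{-9/2}\le Cn^{-2}$.

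Work on $\Omega$, and consider the interval of the $i$th test pair $(z_i,b)$. Either it is kept, or it meets a kept interval that is no longer. In both cases some kept interval of half-length at most $b$ lies within distance $3b$ of $z_i$. This interval contains a changepoint, which can only be $z_i$. The kept intervals are disjoint and each contains a changepoint, so $\hat\nu=\nu$ and $|\tilde z_i-z_i|<\Delta_i/(32L)$. Every segment length is thus estimated with relative error at most $1/(16L)$. The value of $b$ in Step~3 is therefore in the candidate range, and $|t-z_i|\le b/8+b/12\le b/4$. So Step~3 uses a candidate pair.

Fix one candidate pair and condition on the observations outside $(t-b/2,t+b/2]$, which determine $\hat v_{t,b}$ and $\bar y$. Suppose that these satisfy the first and third bounds defining $\Omega$, and note that $3\sqrt{L/b}\le\epsilon\kappa_i/8$. The variables $y_j-\bar y$ for $j\in(t-b/2,t+b/2]$ are then independent and normal with variance one. Their means are within $\epsilon\kappa_i/4$ of $-\kappa_i/2$ for $j\le z_i$, and of $\kappa_i/2$ for $j>z_i$. Put $m:=(1-\epsilon/2)\kappa_i/2$. The minimiser can be at least $z_i+h$ only if a standard Gaussian random walk $(S_k)$ has $S_k\ge mk$ for some $k\ge h$. The maximal inequality for the martingale $\exp(mS_k-m^2k/2)$ bounds this probability by $e^{-hm^2/2}$. The other side is symmetric. A union bound over the candidate pairs completes the proof.
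\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Local}]
(a) We first show that the candidate pairs give asymptotically the same direction. In the Hilbert space of square-integrable random vectors, let $w_J$ be the projection of the constant $\theta^{(i)}$ onto
\[
\{X\gamma:\text{$\gamma$ is a deterministic contrast supported on $J$}\}.
\]
Write $w$ for $w_{(0,n]}$. By Section~\ref{Sec:Direction}, $\E\|w\|^2=\kappa_i^2$, and for a candidate pair $w_J=\sqrt{2/b}\,Y\beta_*$ and $\E\|w_J\|^2=\kappa^2(\theta^{(i)},G_J)$. The subspaces are nested, so
\[
\E\|w-w_J\|^2=\kappa_i^2-\kappa^2(\theta^{(i)},G_J)\le3\kappa_i^2/L .
\]
Proposition~\ref{Prop:Direction} now gives $\|\hat v_{t,b}-w/\kappa_i\|=o_P(1)$ for each candidate pair. If $v_0$ is the direction of one fixed candidate pair, then $\|\hat v_{t,b}-v_0\|=o_P(1)$ for all of them.

Fix $K>0$. Since $b\kappa_i^2\to\infty$, the noise vectors $W_j$ with $|j-z_i|\le K/\kappa_i^2$ are eventually independent of the collection of all candidate values of $(\hat v_{t,b},\bar y)$. By Kolmogorov's inequality and the bounds on the means in the previous proof, for each candidate pair,
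\[
-\kappa_i\sum_{j\in(z_i,z_i+k]}(y_j-\bar y)=-\kappa_i\sum_{j\in(z_i,z_i+k]}v_0^\top W_j-\frac{\kappa_i^2k}{2}+o_P(1),
\]
uniformly over $0\le k\le K/\kappa_i^2$. The analogous expansion holds to the left of $z_i$. The leading terms do not depend on the pair, so the expansions also hold for the pair that is selected. As a process in $x=\kappa_i^2k$, the right-hand side converges in distribution on compact sets to $B(x)-|x|/2$, $x\in\mathcal{T}_\kappa$, which almost surely has a unique maximiser. Theorem~\ref{Thm:Upper} shows that $\kappa_i^2(\hat z_i-z_i)$ is tight. The argmax theorem \citep[Theorem~3.2.2]{VW1996} gives the result.

(b) We have $g\kappa_i^2=O(1)$ and $g=o(\Delta_i)$, so Lemma~\ref{Lemma:Reduction} applies with $\mathcal{U}=\{he_i:|h|\le g\}$. In its notation, we turn $y$ into an artificial data matrix as follows. Draw $\mathcal{G}$ from its law, and draw $X^\perp$ from $Q_0$. Put $v:=\Pi O\theta^{(i)}/\tilde\kappa_i$, and for $t\in(-g,g]$ set
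\[
\Pi X_{z_i+t}:=\Pi O(\mu^{(i-1)}-\bar\mu)+y_tv+(\Pi-vv^\top)W_t',
\]
where the $W_t'$ are new standard Gaussian vectors. Let $\check h$ be $\check z-z_i$ evaluated on the resulting matrix. By part~(i) of the lemma and Pinsker's inequality, the law of this matrix under $R_h$ is within total variation distance
\[
\sqrt{2g}\,\E|\tilde\kappa_i-\kappa_i|+\{\E\,\KL(Q_{he_i}\|Q_0)\}^{1/2}
\]
of $P_{he_i}$. By parts~(ii) and~(iii), this tends to zero uniformly over $|h|\le g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Exact}]
(a) Sum the bound of Theorem~\ref{Thm:Upper} over $i$, with $h=1$. For $P_u$, use the invariance of the algorithm. Unit shifts change every segment length, and hence by~\eqref{Eq:Stable} every $\kappa_i$, by a factor that tends to one uniformly.

(b) Let $u$ be uniform on $\mathcal{U}=\{0,1\}^\nu$, and reveal the variable $\mathcal{G}$ of Lemma~\ref{Lemma:Reduction} to the estimator. The probability of success is then greatest for the maximum likelihood estimator. Let $\Lambda_i$ be the log-likelihood ratio of $u$ with its $i$th entry flipped, against the true $u$. Success requires $\Lambda_i\le0$ for all $i$. By part~(i) of the lemma,
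\[
\Lambda_i=\tilde\kappa_iN_i-\tilde\kappa_i^2/2+\Lambda_i^\perp,
\]
where $\Lambda_i^\perp$ is the conditional log-likelihood ratio of $X^\perp$. The variable $N_i$ is the component of $\Pi W_{z_i+1}$ along $\pm\Pi O\theta^{(i)}$. Thus $N_1,\ldots,N_\nu$ are independent $N(0,1)$ given $(u,\mathcal{G},X^\perp)$.

For equivalent laws $Q$ and $Q'$, we have $\E_Q\{\log(dQ'/dQ)\}_+\le d_{\mathrm{TV}}(Q,Q')$. Pinsker's inequality then gives $\E_Q|\log(dQ'/dQ)|\le\KL(Q\|Q')+\{2\KL(Q\|Q')\}^{1/2}$. By part~(iii) of the lemma, $\E|\Lambda_i^\perp|=o(\kappa_i+\kappa_i^2)$ uniformly in $i$.

Fix $\alpha\in(0,1/2)$ with $(1+5\alpha)^2<1+\epsilon$. Call $i$ \emph{good} if $|\tilde\kappa_i-\kappa_i|\le\alpha\kappa_i$ and $|\Lambda_i^\perp|\le\alpha(\kappa_i+\kappa_i^2)$. Each $i$ is good with probability $1-o(1)$, uniformly. Write $q_i:=e^{-(1+\epsilon)\kappa_i^2/8}$. For good $i$, the conditional probability that $\Lambda_i>0$ is at least
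\[
\Prob\bigl(N_1>(1+5\alpha)\kappa_i/2+1\bigr)\ge c_\epsilon q_i ,
\]
where $c_\epsilon>0$ depends only on $\epsilon$. By Markov's inequality, the good indices carry at least half of $\sum_iq_i$ with probability $1-o(1)$. The probability of success is therefore at most $o(1)+\exp(-c_\epsilon\sum_iq_i/2)$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Necessary}]
Place disjoint windows of half-length $\lfloor\Delta/2\rfloor$ around the first $p$ changepoints. The scatter matrix of $\bmu'+O\bmu^h$ dominates the sum of the scatter matrices of these windows, which is $\frac12\lfloor\Delta/2\rfloor\nu^2I_p$. Hence $\kappa_i/\vartheta_i\to1$ uniformly in $i$, and this proves the first assertion.

Subtracting the known matrix $\bmu'$ from the data leaves the experiment $(P_h)$ built from the single-change signal $\bmu$. Its squared effective jump size is $m/(m+p)$, where $m=\Delta(n-\Delta)/n$, and this tends to $a/(1+a)$. Since $\Delta$ is of order $\sqrt n$, the signal $\bmu$ satisfies~\eqref{Eq:Cond}. Theorem~\ref{Thm:Local}(b) applies.
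\end{proof}

\section{Auxiliary results}\label{Sec:Aux}

The first lemma identifies the effective jump size with the length of the part of the jump that lies in the span of the data.

\begin{lemma}\label{Lemma:Span}
In the setting of Section~\ref{Sec:Direction}, for every $A$, $p$ and $N$,
\[
\E\bigl\{\|\Pi_Y\theta\|-\kappa(\theta,AA^\top)\bigr\}^4\le CN^2 .
\]
\end{lemma}

\begin{proof}
Write $\kappa:=\kappa(\theta,AA^\top)$, let $x\ge1$ and put $F:=\sqrt{N+x}$. It suffices to show that $|\|\Pi_Y\theta\|-\kappa|\le CF$ with probability at least $1-Ce^{-x}$. Each random bound below holds with such a probability. Let $C_1$ be a large universal constant.

If $p\le C_1F^2$, then $\|\theta-\Pi_Y\theta\|\le\|\theta-Yc\|=\|Zc\|\le CF$, and~\eqref{Eq:Algebra} gives the claim.

Otherwise, apply~\eqref{Eq:Deviation} on the $\ell_2$ unit ball. It shows that $Z^\top Z-pI_N$ has operator norm at most $C\sqrt pF$, and that for all $\delta$,
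\[
\|Z\delta\|\le2\sqrt p\,\|\delta\|,\qquad\|Y\delta\|\ge\|(I_p-\Pi_A)Z\delta\|\ge\sqrt p\,\|\delta\|/2 .
\]
Hence $\|A\delta\|\le5\|Y\delta\|$. Also $\|Z^\top a\|\le C\sqrt pF$ and $\|\Pi_AZ\beta_*\|\le CF$. By~\eqref{Eq:Residual},
\[
|\delta^\top Y^\top r|\le CF\bigl(\sqrt p\,\|\delta\|+\|A\delta\|\bigr)\le CF\|Y\delta\|\qquad\text{for all }\delta,
\]
so $\|\Pi_Yr\|\le CF$. Since $\Pi_Y\theta=Y\beta_*+\Pi_Yr$, the claim follows from~\eqref{Eq:Norm}.
\end{proof}

\begin{lemma}\label{Lemma:Chi}
Let $d\ge2$. The Kullback--Leibler divergence between two non-central $\chi_d^2$ laws whose non-centrality parameters differ by $x\ge0$ is at most $(x^2+2x)/(2d)$.
\end{lemma}

\begin{proof}
The two laws are mixtures of gamma laws with scale $2$ and shapes $d/2+M$ and $d/2+M'$. Here $M$ and $M'$ are Poisson variables, which can be coupled so that $|M-M'|$ is Poisson with mean $x/2$. The divergence between gamma laws of equal scale is the Bregman divergence of $\log\Gamma$ between their shapes, and $(\log\Gamma)''\le4/d$ on $[d/2,\infty)$. By joint convexity of $\KL$, the divergence between the mixtures is at most $(2/d)\E(M-M')^2=(x^2+2x)/(2d)$.
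\end{proof}

The final lemma is the basis of both lower bounds. We set aside the observations whose segment is in doubt, a device also used by \citet{Reale2026}, and reveal the signal within the span of the remaining segment averages. Inside this span, the problem splits into independent univariate problems. The orthogonal complement may contain almost all of each jump, but it carries a negligible share of the information.

\begin{lemma}\label{Lemma:Reduction}
Assume~\eqref{Eq:Cond}. Let $\mathcal{U}\subseteq\mathbb{Z}^\nu$ contain $0$ and satisfy $\max_{u\in\mathcal{U}}\max_i|u_i|/\Delta_i\to0$. Consider $X=O\bmu^u+W$ for $u\in\mathcal{U}$, and call a time \emph{disputed} if its segment depends on $u$. There is a random element $\mathcal{G}$ whose law does not depend on $u$, and which determines the undisputed observations, an orthogonal projection $\Pi$ and the vectors $\Pi O(\mu^{(l)}-\bar\mu)$, $0\le l\le\nu$. It has the following properties.
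\begin{enumerate}
\item[(i)] Given $\mathcal{G}$, the vectors $\Pi X_t$ at disputed times are independent $N_p(\Pi O\mu_t^u,\Pi)$, and are independent of $X^\perp:=\bigl((I_p-\Pi)X_t:t\text{ disputed}\bigr)$.
\item[(ii)] With $\tilde\kappa_i:=\|\Pi O\theta^{(i)}\|$, we have $\max_i\E(\tilde\kappa_i/\kappa_i-1)^4\to0$.
\item[(iii)] Let $Q_u$ be the conditional law of $X^\perp$ given $\mathcal{G}$. Then $\E\,\KL(Q_u\|Q_{u'})=o(h\kappa_i^2)$, uniformly over $i$, $h\ge1$ and $u,u'\in\mathcal{U}$ with $u'-u=\pm he_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\bar\mu=0$, so that $G=\sum_t\mu_t\mu_t^\top$. For a non-empty set $S$ of times, call $|S|^{-1/2}\sum_{t\in S}X_t$ its \emph{normalised sum}. Let the $\nu+1$ columns of $Y$ be the normalised sums over the undisputed times of each segment. Put $\Pi:=I_p$ if $p\le4\nu+4$, and $\Pi:=\Pi_Y$ otherwise. Let $\mathcal{G}$ consist of the undisputed observations and the vectors $\Pi O\mu^{(l)}$. Its law does not depend on $u$. The noise at disputed times is independent of $(O,\mathcal{G})$, which gives~(i).

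If $p\le4\nu+4$, then $X^\perp=0$ and $\tilde\kappa_i=\vartheta_i$. Part~(iii) is trivial, and~(ii) follows from~\eqref{Eq:Isolated} and~\eqref{Eq:Cond}. From now on let $p>4\nu+4$, so that $\max_i\nu/(\Delta_i\kappa_i^2)\to0$.

We have $Y=OA+Z$, where $AA^\top$ is the sum of $\mu_t\mu_t^\top$ over undisputed times. Every segment keeps a fraction $1-o(1)$ of its times, so $(1-o(1))G\preceq AA^\top\preceq G$. Also $\theta^{(i)}=Ac$ for some $c$ with $\|c\|^2\le4/\Delta_i$. Apply Lemma~\ref{Lemma:Span} conditionally on $O$, with the unit vector $c/\|c\|$. Together with~\eqref{Eq:Stable}, it gives
\begin{equation}\label{Eq:Fourth}
\{\E(\tilde\kappa_i-\kappa_i)^4\}^{1/4}\le o(\kappa_i)+C\sqrt{\nu/\Delta_i}=o(\kappa_i),
\end{equation}
which is~(ii).

For~(iii), let $S$ be the set of $h$ times whose segments differ under $u$ and $u'$, and let $V$ be its normalised sum. Group the other disputed times by their segment, on which $u$ and $u'$ agree. Append the normalised sums of these groups to $Y$, obtaining a matrix $Y'$ with at most $2\nu+2$ columns. Put $\Pi':=\Pi_{Y'}$ and $\kappa':=\|\Pi'O\theta^{(i)}\|$. The number of times that $Y'$ uses from each segment is $1+o(1)$ times its original length. The argument for~\eqref{Eq:Fourth} therefore gives $\E(\kappa'/\kappa_i-1)^4\to0$, uniformly.

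Let $\mathcal{G}':=(Y',\Pi'O\mu^{(0)},\ldots,\Pi'O\mu^{(\nu)})$, whose law is the same under $u$ and $u'$. Since $\Pi\Pi'=\Pi$, we can reconstruct $(X,\mathcal{G})$ from $(\mathcal{G}',V)$ and the deviations of the observations from the averages of their groups, counting $S$ and the undisputed part of each segment as groups. These deviations are pure noise and are independent of $(\mathcal{G}',V)$. We compute the divergence between the two laws of $(X,\mathcal{G})$ using~(i), and bound it by the data processing inequality:
\begin{equation}\label{Eq:Chain}
\frac h2\E\tilde\kappa_i^2+\E\,\KL(Q_u\|Q_{u'})\le\E\,\KL(\mathcal{V}_u\|\mathcal{V}_{u'}),
\end{equation}
where $\mathcal{V}_u$ is the conditional law of $V$ given $\mathcal{G}'$ under $u$.

Under the two hypotheses, $V$ is $\sqrt h\,O\mu^{(l)}$ plus standard Gaussian noise independent of $(O,\mathcal{G}')$, with $l=i-1$ in one case and $l=i$ in the other. Given $\mathcal{G}'$, the parts $\Pi'V$ and $(I_p-\Pi')V$ are independent. The first is Gaussian and contributes $h\kappa'^2/2$ to the divergence. For the second, note that the joint law of $(\mathcal{G}',V)$ is unchanged when one orthogonal matrix is applied to all of its vectors. The conditional law of $V$ is thus invariant under the orthogonal maps that fix $\mathcal{G}'$, which are those that fix the range of $\Pi'$ pointwise. So $(I_p-\Pi')V$ is spherically symmetric in a subspace of dimension $d\ge p/2$, and only its squared norm contributes to the divergence. This squared norm is non-central $\chi_d^2$ with parameter
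\[
h\|(I_p-\Pi')O\mu^{(l)}\|^2=h\|\mu^{(l)}\|^2-h\|\Pi'O\mu^{(l)}\|^2,
\]
which is a function of $\mathcal{G}'$. The two parameters differ by $h|\zeta|$, where
\[
\zeta:=\bigl\langle(I_p-\Pi')O\theta^{(i)},\,O\mu^{(i-1)}+O\mu^{(i)}\bigr\rangle .
\]
By~\eqref{Eq:Chain} and Lemma~\ref{Lemma:Chi},
\begin{equation}\label{Eq:KL}
\E\,\KL(Q_u\|Q_{u'})\le\frac h2\E(\kappa'^2-\tilde\kappa_i^2)+\frac{h^2\E\zeta^2+2h\E|\zeta|}{p}.
\end{equation}
The first term is $o(h\kappa_i^2)$.

To bound $\zeta$, add the averages of the undisputed observations in segments $i-1$ and $i$. The result is $O\mu^{(i-1)}+O\mu^{(i)}+\omega$, where $\omega\sim N_p(0,\sigma_\omega^2I_p)$ is independent of $O$ and $\sigma_\omega^2\le4/\Delta_i$. This vector lies in the range of $\Pi'$, so
\[
|\zeta|=\bigl|\bigl\langle(I_p-\Pi')O\theta^{(i)},\omega\bigr\rangle\bigr|\le|\langle O\theta^{(i)},\omega\rangle|+\kappa'\|\omega\| .
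\]
By the Cauchy--Schwarz inequality, $\E\zeta^2\le C(\vartheta_i^2+p\kappa_i^2)/\Delta_i$. By~\eqref{Eq:Isolated}, $\vartheta_i^2\le\kappa_i^2+2p/\Delta_i\le3p\kappa_i^2$ for large $n$, so $\E\zeta^2\le Cp\kappa_i^2/\Delta_i$. The last term in~\eqref{Eq:KL} is therefore at most
\[
Ch\kappa_i^2\biggl\{\frac h{\Delta_i}+\frac1{(p\Delta_i\kappa_i^2)^{1/2}}\biggr\}=o(h\kappa_i^2),
\]
which proves~(iii).
\end{proof}

\end{document}
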